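# A Short Analysis of Stochastic Online Scheduling with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Megow and Vredeveld studied the scheduling of $n$ jobs with independent random processing times on $m$ identical machines, where a job is revealed once its predecessors are complete. They showed that the policy 1-SEPT is an $n$-approximation for the expected total weighted completion time. For equal weights, no preemption, and squared coefficients of variation at most $\Delta$, they obtained the guarantee $\frac12\big(D+\sqrt{D^2+8mn}\big)$, where $D=(m-1)(\Delta-1)$.

We give short, self-contained proofs of both guarantees and of the accompanying lower bounds. The equal-weight guarantee comes from one inequality per job and one application of the Cauchy–Schwarz inequality. A variant of the argument shows that, for one machine, equal weights and deterministic processing times, the best competitive ratio of a deterministic algorithm lies between $\sqrt{n/2}-1$ and $\sqrt{n/2}+\frac12$.

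## 1 Introduction

Minimizing the total weighted completion time under precedence constraints is a basic problem of scheduling theory. In the online version treated here, a job stays invisible until all its predecessors have finished. The scheduler therefore cannot tell which of the visible jobs is holding back important work. This way of revealing jobs was first studied for the makespan [5, 2]. Megow and Vredeveld [10] took it up for sums of completion times and allowed random processing times as well.

Their policy uses a single machine and always starts an available job of smallest expected length. We show that its analysis can be made almost as simple as the policy.

### 1.1 Problem definition

There are $n$ jobs, a partial order $\prec$ on them, and $m$ identical machines. Job $j$ has a weight $w_j\ge0$ and a processing time $P_j\ge0$ with finite mean $\mu_j$. The $P_j$ are independent. An unfinished job is *available* if all its predecessors are complete, and only available jobs may be processed. Each machine works on at most one job at a time, and each job runs on at most one machine at a time. The objective is $\mathbb E[\sum_j w_jC_j]$, where $C_j$ is the completion time of $j$.

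Policies are *non-anticipatory*: they learn about the value of $P_j$ only by processing $j$. An *offline* policy knows all jobs, weights, distributions and precedence constraints in advance. An *online* policy learns of a job, with its weight and distribution, when the job becomes available. An online policy is a *$\rho$-approximation* if, on every instance, its expected cost is at most $\rho$ times that of any offline policy. For deterministic processing times, the least such $\rho$ is the competitive ratio. We consider both the preemptive and the non-preemptive problem.

### 1.2 Previous work

Erlebach, Kääb, and Möhring [4] analyzed the rule that runs a shortest available job, for deterministic jobs on one machine with AND/OR-precedence constraints. They introduced the *threshold* of a job and proved the ratios $n$ for arbitrary weights and $2\sqrt n$ for equal weights.

Megow and Vredeveld [10] extended this analysis to random processing times and parallel machines, and they supplied lower bounds. Their principal upper bound [10, Theorem 8] concerns equal weights without preemption. If $\operatorname{Var}[P_j]\le\Delta\mu_j^2$ for all $j$, it gives the guarantee

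$$
\rho=\tfrac12\Big(D+\sqrt{D^2+8mn}\Big),\qquad D=(m-1)(\Delta-1). \tag{1}
$$

Their proof splits the schedule at a pivot job determined by a free parameter. Jobs after the pivot are handled by thresholds. The other jobs are compared with an auxiliary optimal policy and re-sorted by expected length, so that a lower bound of Möhring, Schulz, and Uetz [11] applies. That bound is then minimized over all admissible vectors of expected lengths, and finally the parameter is tuned to balance the two parts. We know of no other proof of (1). Later work on this online model by Lassota et al. [9] concerns non-clairvoyant algorithms with predictions.

### 1.3 Our results

Our main contribution is a direct proof of (1), for all $m$, $n$ and $\Delta\ge0$ (Theorem 6). It needs no pivot, free parameter, auxiliary policy, re-sorting or extremal problem.

The proof has two known ingredients, and we prove both in a few lines. Lemma 1 is a form of the threshold argument of [4, 10]. Lemma 5 is the load inequality of [11], whose deterministic version goes back to [3]; see also [7]. We derive it by the standard mean busy time argument, as in [6]. The new step is the way they are combined. We apply the load inequality to *every* prefix of the online schedule and add the results by Cauchy–Schwarz. This produces the quadratic equation whose larger root is (1).

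We also recover the other guarantees and lower bounds of [10] listed in Table 1. The lower-bound instances are essentially theirs, but the expected maximum of a random subset replaces their binomial estimates and induction. Finally, a variant of our proof halves the leading constant in (1) for fixed $m$ and $\Delta$ (Theorem 9).

| Setting | Bound in [10] | This paper |
|---|---|---|
| arbitrary weights, upper bound | $n$ | same (Theorem 2) |
| arbitrary weights, deterministic lower bound | $(n-1)/m$ | same (Theorem 4) |
| arbitrary weights, randomized lower bound | $(n-1)/(m+1)$ | $n/(m+1)$ (Theorem 4) |
| equal weights, upper bound | (1) | same (Theorem 6) |
| equal weights, lower bounds, $n=mk^2$ | $\Omega(\sqrt{n/m})$ | same constants (Theorem 10) |
| equal weights, $m=1$, upper bound | $\sqrt{2n}$ | $\sqrt{n/2}+\frac12$ (Theorem 9) |
| equal weights, $m=1$, deterministic lower bound | $\frac23\sqrt n-\frac13$ | $\sqrt{n/2}-1$ (Theorem 10) |

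Table 1: The equal-weight upper bounds assume $\operatorname{Var}[P_j]\le\Delta\mu_j^2$, and either no preemption or deterministic processing times. The lower bounds refer to deterministic or randomized *algorithms*, and they hold with or without preemption.

## 2 Jobs with arbitrary weights

The policy 1-SEPT of [10] uses only one machine. Whenever that machine is free, it starts an available job of smallest mean, breaking ties by a fixed order of the jobs. Each choice depends only on the set of completed jobs, so the order of processing is the same in every realization. Number the jobs $1,\dots,n$ in this order, and put

$$
a_j=\mu_1+\dots+\mu_j,\qquad \xi_j=\max\{\mu_1,\dots,\mu_j\}.
$$

Thus $a_j$ is the expected completion time of $j$ under 1-SEPT, and $\xi_j$ is its threshold.

Fix any offline policy $\Pi$, possibly preemptive. From now on $C_j$ refers to $\Pi$, and we write

$$
B_j=C_j-P_j\ge 0,\qquad b_j=\mathbb E[B_j],\qquad c_j=\mathbb E[C_j]=b_j+\mu_j .
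$$

**Lemma 1.** *For every job $j$, we have $\xi_j=\mu_j$ or $\xi_j\le b_j$. In particular, $\xi_j\le c_j$.*

*Proof.* Choose $k\le j$ with $\mu_k=\xi_j$. When 1-SEPT selects $k$, job $j$ is unfinished. Hence some job $i$ with $i=j$ or $i\prec j$ is available at that moment, and the selection rule gives $\mu_i\ge\mu_k=\xi_j$. If $i=j$, then $\xi_j=\mu_j$. If $i\prec j$, then $B_j\ge C_i\ge P_i$ in every realization, so $b_j\ge\mu_i\ge\xi_j$. ∎

**Theorem 2** ([10, Theorem 4]). *For arbitrary weights, 1-SEPT is an $n$-approximation, with or without preemption.*

*Proof.* By Lemma 1, $a_j\le j\xi_j\le nc_j$. Multiply by $w_j$ and sum over $j$. ∎

All our lower bounds use one family of instances. Let $m\le N\le n$. There are $N$ *unit jobs* of length $1$, with identical weights and no predecessors. The other $n-N$ jobs are *zero jobs* of length $0$. Their predecessors are the members of a set $H$ of $m$ unit jobs. An offline schedule can run $H$ first and complete all zero jobs at time $1$.

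**Lemma 3.** *For every online algorithm, preemptive or not, there is a set $H$ whose last job completes at expected time at least $\tau$. Here $\tau=N/m$ for a deterministic algorithm and $\tau=(N+1)/(m+1)$ for a randomized one.*

*Proof.* Run the algorithm with the zero jobs withheld, and rank the unit jobs by completion time. The job of rank $r$ completes at time at least $r/m$. On the instance with set $H$, the algorithm acts in the same way until $H$ is complete. This therefore happens at time at least $R/m$, where $R$ is the largest rank in $H$.

Against a deterministic algorithm, put the job of rank $N$ into $H$. Against a randomized one, choose $H$ uniformly and independently of the algorithm's random choices. The ranks in $H$ cut the other $N-m$ ranks into $m+1$ gaps of equal expected size. Hence

$$
\mathbb E[R]=N-\frac{N-m}{m+1}=\frac{m(N+1)}{m+1},
$$

and some fixed $H$ does at least as well as this average. ∎

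**Theorem 4** (cf. [10, Theorems 5 and 6]). *Let $n>m$. For arbitrary weights, with or without preemption, every deterministic online algorithm has competitive ratio at least $(n-1)/m$. Every randomized one has ratio at least $n/(m+1)$.*

*Proof.* Apply Lemma 3 with $N=n-1$, weight $0$ on the unit jobs and weight $1$ on the single zero job. The optimal cost is $1$. ∎

### 2.1 Jobs with equal weights

Let all weights be $1$. The expected costs of 1-SEPT and of $\Pi$ are

$$
A=\sum_{j=1}^n a_j\qquad\text{and}\qquad Z=\sum_{j=1}^n c_j ,
$$

and we may assume $Z<\infty$. The upper bounds of this section use the following assumption.

> **(V)** We have $\operatorname{Var}[P_j]\le\Delta\mu_j^2$ for all $j$. Moreover, preemption is forbidden or all processing times are deterministic.

Put $K=m+(m-1)\Delta$, so that $K-2m=D-1$.

**Lemma 5** (load inequality, cf. [11]). *Under (V), every $j$ satisfies*

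$$
a_j^2\le\sum_{k\le j}\mu_k\,(2m\,b_k+K\mu_k).
$$

*Proof.* Fix a realization and let $L=P_1+\dots+P_j$. Let $f(t)\le m$ count the jobs among $1,\dots,j$ that $\Pi$ processes at time $t$. Then

$$
\frac{L^2}{2m}\;\le\;\int_0^\infty t\,f(t)\,dt\;\le\;\sum_{k\le j}\Big(P_kB_k+\frac{P_k^2}{2}\Big).
$$

On the left, $\int f=L$, so the integral is smallest when $f=m$ on $[0,L/m]$. On the right, the contribution of job $k$ is largest when it runs throughout $[B_k,C_k]$.

Without preemption, $B_k$ is the start time of $k$. It is determined before anything about $P_k$ is observed, so it is independent of $P_k$. Thus $\mathbb E[P_kB_k]=\mu_kb_k$, and this also holds if $P_k$ is deterministic. Write $\sigma_k^2=\operatorname{Var}[P_k]$. Multiplying by $2m$ and taking expectations gives

$$
a_j^2+\sum_{k\le j}\sigma_k^2\;\le\;\sum_{k\le j}\big(2m\,\mu_kb_k+m\mu_k^2+m\sigma_k^2\big).
$$

Subtract $\sum_{k\le j}\sigma_k^2$ and use $\sigma_k^2\le\Delta\mu_k^2$. ∎

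We can now prove the main theorem.

**Theorem 6** ([10, Theorem 8]). *For equal weights and under (V), 1-SEPT is a $\rho$-approximation, where*

$$
\rho=\tfrac12\Big(D+\sqrt{D^2+8mn}\Big),\qquad D=(m-1)(\Delta-1).
$$

*Proof.* By Lemma 1, $\mu_k\le\xi_j\le c_j$ for all $k\le j$. The brackets in Lemma 5 are non-negative, so $a_j^2\le c_jy_j$, where

$$
y_j=\sum_{k\le j}(2m\,b_k+K\mu_k)=2m\sum_{k\le j}c_k+(D-1)a_j\;\le\;2mZ+Da_j .
$$

The Cauchy–Schwarz inequality now gives

$$
A^2\le\Big(\sum_j\sqrt{c_jy_j}\Big)^2\le Z\sum_jy_j\le Z\,(2mnZ+DA).
$$

If $Z=0$, then $A=0$. Otherwise $x=A/Z$ satisfies $x^2\le Dx+2mn$, and $\rho$ is the larger root of $x^2=Dx+2mn$. ∎

NBUE distributions satisfy $\operatorname{Var}[P_j]\le\mu_j^2$ [8], and so do deterministic processing times. Taking $\Delta=1$ gives Corollaries 9 and 11 of [10].

**Corollary 7.** *For equal weights, 1-SEPT is a $\sqrt{2mn}$-approximation for NBUE processing times without preemption, and for deterministic processing times with or without preemption.*

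Under AND/OR-precedence constraints, some jobs need only one of their direct predecessors to be complete. The next statement contains [10, Corollary 10].

**Corollary 8.** *For deterministic processing times, Theorems 2 and 6 remain true under AND/OR-precedence constraints.*

*Proof.* The two proofs use the precedence constraints only through $\xi_j\le c_j$. Let $k\le j$, and let $i$ be the first of the jobs $k,\dots,n$ to complete under $\Pi$, with ties resolved by order of execution. When $\Pi$ started $i$, only jobs among $1,\dots,k-1$ were complete. Completing further jobs cannot block $i$, so $i$ was available when 1-SEPT selected $k$. Hence $c_j\ge c_i\ge\mu_i\ge\mu_k$. ∎

The restriction to deterministic processing times cannot simply be dropped.

**Example.** Let $m=3$. Three jobs each have length $1/q$ with probability $q$ and length $0$ otherwise. The other $n-3$ jobs have length $0$ and wait for any one of the three. They finish at expected time $1$ under 1-SEPT, but at expected time $q^2$ if the three jobs run in parallel. With all weight on the waiting jobs, the ratio $q^{-2}$ is unbounded. With equal weights and $n=q^{-2}$, the ratio is at least $n/4$, whereas (1) is $O(\sqrt n)$.

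We return to ordinary precedence constraints. The proof of Theorem 6 used only the last assertion of Lemma 1. The full lemma gives more.

**Theorem 9.** *Assume equal weights, (V), and $K<\sqrt{8mn}$. Then 1-SEPT has performance guarantee*

$$
\frac{2mn}{\sqrt{8mn}-K}.
$$

*This is $\sqrt{mn/2}+O(1)$ for fixed $m$ and $\Delta$, and it is at most $\sqrt{n/2}+\frac12$ for $m=1$.*

*Proof.* Lemma 1 gives $(\xi_k-\mu_k)(b_k-\xi_k)\ge0$, which rearranges to $\mu_kb_k\le\xi_k(c_k-\xi_k)$. Let $T=\sum_{k=1}^n\xi_k$. Since every $c_k-\xi_k$ is non-negative and $\mu_k\le\xi_k\le\xi_j$ for $k\le j$, Lemma 5 yields

$$
a_j^2\le\xi_jz_j,\qquad\text{where } z_j=2m(Z-T)+Ka_j\ge0 .
$$

By the inequality of arithmetic and geometric means, $\sqrt{8mn}\,a_j\le2mn\,\xi_j+z_j$. When we sum over $j$, the terms in $T$ cancel, leaving $\sqrt{8mn}\,A\le2mnZ+KA$.

For $m=1$ we have $K=1$. With $s=\sqrt{8n}\ge2$, the guarantee is $s^2/(4(s-1))\le(s+2)/4=\sqrt{n/2}+\frac12$. ∎

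We finish with the lower bounds for equal weights. Part (a) is [10, Theorem 12], for the values of $n$ used in its proof.

**Theorem 10.** *The following hold for equal weights and deterministic processing times, with or without preemption.*

*(a) Let $n=mk^2$ for a positive integer $k$. Every deterministic online algorithm has competitive ratio at least $\frac23\sqrt{n/m}-\frac13$. Every randomized one has ratio at least $\frac23\sqrt{mn}/(m+1)-\frac13$.*

*(b) For $m=1$ and every $n$, every deterministic online algorithm has competitive ratio at least $\sqrt{n/2}-1$.*

*Proof.* Use Lemma 3 with $N=mk$. An offline schedule runs the unit jobs in $k$ batches, starting with $H$, and completes the zero jobs at time $1$. In any schedule, the $r$-th unit job to finish does so at time at least $r/m$. The optimal cost and the expected online cost therefore satisfy

$$
\mathrm{OPT}\le n+\frac{mk(k-1)}2,\qquad \mathrm{ALG}\ge\frac{N(N+1)}{2m}+(n-N)\tau .
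$$

(a) We have $\tau\ge\beta k$, with $\beta=1$ for deterministic and $\beta=m/(m+1)$ for randomized algorithms. Hence $\mathrm{OPT}\le3n/2$ and $\mathrm{ALG}\ge n/2+n\beta(k-1)$. The ratio is at least $(2\beta k-1)/3$, as claimed.

(b) Take $k=\lfloor\sqrt{2n}\rfloor\le n$, so that $\tau=k$ and $k(k-1)/2\le n$. Then $\mathrm{OPT}\le2n$ and $\mathrm{ALG}\ge nk-k(k-1)/2\ge n(k-1)$. The ratio is at least $(k-1)/2\ge\sqrt{n/2}-1$. ∎

## 3 Conclusion

The equal-weight guarantee of Megow and Vredeveld follows by summing a single inequality over all prefixes of the 1-SEPT schedule. For one machine, equal weights and deterministic processing times, the same approach determines the best competitive ratio of a deterministic algorithm up to an additive $3/2$.

Two questions from [10] are not settled here. For deterministic processing times on parallel machines, the upper and lower bounds still differ by a factor of order $m$. For random processing times with preemption, the equal-weight analysis does not apply, because $B_k$ may then depend on $P_k$. It would also be interesting to know whether the stronger load inequalities of von Aspern, Schulz, and Vairo [1] improve the lower-order terms in Theorem 9.
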